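# Approximate controllability for a one-dimensional wave equation when the leader and the follower take turns at the fixed endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a string with one fixed endpoint and one endpoint receding at constant speed $k\in[0,1)$. A leader drives the fixed endpoint during a measurable set of times $E$. A follower, who minimizes a quadratic tracking cost over the whole string, drives it during the remaining time. We find a condition on the rays that is necessary for approximate controllability at every price of the follower's control, and sufficient outside a bounded discrete set of prices. The condition allows the leader to miss most rays. If the final time is at least two round trips, then at every price the measure of $E$ can be arbitrarily small, whereas a leader acting alone needs $|E|\ge 2/(1-k)$. For such final times, $2n$ short pulses produce any finite-energy change of the final state with an error of order $1/n$, and this order is optimal. Exceptional prices do occur: with three round trips and a small price, the follower can destroy approximate controllability for a set from which the leader alone controls exactly.

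## 1. Introduction

When several agents act on one system, each of them has to anticipate the reactions of the others. In the model of von Stackelberg [13], a *leader* announces a decision and a *follower* answers by minimizing a cost of its own. J.-L. Lions [9] brought this model to the boundary control of the wave equation. His leader has a controllability objective and his follower has a tracking objective.

Our starting point is the paper of Jesus [8] on a string occupying the interval $0<x<1+kt$ and controlled at $x=0$. Two ways of dividing the control are formulated there: the players act on disjoint parts of the controlled boundary, or their controls are added on all of it. Controllability is proved for the second. The first has a special meaning in this geometry. The controlled boundary is a single point, so dividing it means dividing *time*. We therefore ask: **during which times, and for how long in total, must the leader hold the endpoint?**

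Several works are related to this question. Hierarchical control with moving boundaries is also studied by Jesus [7] and by Oliveira, Jesus and Sousa-Neto [11]. Araruna, Fernández-Cara and da Silva [2, 3] obtain hierarchical exact controllability for linear and semilinear waves. In the results known to us, the leader acts on a region from which it could control the equation alone.

For a single player, the sharp time with a moving endpoint is one round trip of a ray; see Sengouga [12] and Haak and Hoang [5]. Agresti, Andreucci and Loreti [1] show that a fixed string is observable from finitely many time intervals exactly when almost every ray is met, in agreement with the geometric condition of Bardos, Lebeau and Rauch [4]. Niu, Wang and Xiang [10] and Huang and Xiang [6] characterize observability and unique continuation from measurable interior sets. There too, unique continuation requires that almost every ray be met.

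In the presence of a follower this requirement disappears. Let $\sigma>0$ be the price of the follower's control, and let the final time be at least one round trip. We prove the following.

- Approximate controllability requires that almost every ray be *either met by the leader, or an essential limit of rays that the leader meets twice*. This condition is sufficient outside a bounded discrete set of prices. It is sufficient at every price if the leader acts only during the first two round trips (Theorem 4.1).
- At every price, we compute the infimum of the total time needed by the leader. It is zero as soon as the final time reaches two round trips (Corollary 4.1).
- With three round trips and any sufficiently small price, approximate controllability fails for some finite union of intervals meeting almost every ray (Theorem 5.1).
- With at least two round trips, $2n$ pulses of total length proportional to $\delta$ produce a finite-energy change of the final state with error $O(1/n)$ and control norm $O(\delta^{-1/2})$. For small $\delta$ the order $1/n$ is optimal (Theorem 6.1).

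The mechanism is the following. A leader that meets a ray twice can emit a pulse and absorb it on its return. The pulse is absent from the final state. On its way, however, it crosses the other rays and changes what is optimal for the follower on them. The leader thus steers those rays through the follower.

### 1.1. Organization of the paper

Section 2 states the problem and describes the rays. Section 3 treats the follower and reduces the problem to a uniqueness property. The criterion is proved in Section 4, exceptional prices are constructed in Section 5, and Section 6 deals with finitely many pulses.

## 2. Problem formulation

Let $0\le k<1$, $\Omega_t=(0,1+kt)$ and $\widehat Q=\{(x,t):x\in\Omega_t,\ 0<t<T\}$. All functions are real. Given a measurable set $E\subset(0,T)$, put $E^c=(0,T)\setminus E$ and consider

$$
\left|\begin{array}{l}
u''-u_{xx}=0\quad\text{in }\widehat Q,\\
u(0,t)=w_1(t)\ \text{ on }E,\qquad u(0,t)=w_2(t)\ \text{ on }E^c,\\
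u(1+kt,t)=0,\\
(u(0),u'(0))=(u_0,u_1)\in L^2(\Omega_0)\times H^{-1}(\Omega_0).
\end{array}\right.\tag{2.1}
$$

Solutions are understood by transposition, as in [8]. The leader chooses $w_1\in L^2(E)$. The follower chooses the minimizer $w_2=\mathfrak F(w_1)\in L^2(E^c)$ of

$$
J_2(w_1,w_2)=\frac12\iint_{\widehat Q}(u-u_2)^2\,dx\,dt+\frac\sigma2\int_{E^c}w_2^2\,dt,
$$

where $u_2\in L^2(\widehat Q)$ and $\sigma>0$ are given. As in [8], this minimizer is called the Nash equilibrium. Set

$$
\mathcal H=L^2(\Omega_T)\times H^{-1}(\Omega_T),\qquad \mathcal H_1=H_0^1(\Omega_T)\times L^2(\Omega_T).
$$

We call (2.1) *approximately controllable* if the states $(u(T),u'(T))$ obtained with $w_2=\mathfrak F(w_1)$ are dense in $\mathcal H$, and *exactly controllable* if they fill $\mathcal H$.

**• Problem 1.** Determine the sets $E$ for which (2.1) is controllable, and the infimum of their measures.

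**• Problem 2.** Determine the accuracy available to a leader who has finitely many short intervals.

A ray leaving $x=0$ at time $s$ returns at time $\phi(s)$, where

$$
\lambda=\frac{1+k}{1-k},\qquad L=\lambda+1=\frac2{1-k},\qquad \phi(s)=\lambda s+L,\qquad \theta=\phi^{-1}.
$$

The duration of $j$ round trips is $T_j=\phi^j(0)$, so $T_1=L$ and $T_2=L^2$. Throughout the paper we assume

$$
T_1\le T\le T_N,
$$

where $N\ge2$ is the least integer for which this holds. Rays are labelled by $s\in I=(0,L)$. Put

$$
E_j=\{s\in I:\phi^{j-1}(s)\in E\}\quad(1\le j\le N),\qquad \nu_E=\sum_{j=1}^N\mathbf 1_{E_j}.
$$

Thus $\nu_E(s)$ is the number of times that the leader meets the ray $s$.

**Definition 2.1.** The *essential closure* of a measurable subset of $I$ is the closed set of points all of whose neighbourhoods meet that subset in positive measure. Let $K$ be the essential closure of $\{\nu_E\ge2\}$. We consider the conditions

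$$
\nu_E\ge1\quad\text{a.e. in }I,\tag{G}
$$

$$
\nu_E\ge1\quad\text{a.e. in }I\setminus K.\tag{H}
$$

Extend $w\in L^2(0,T)$ by zero to negative times, and define its *profile* $F=\sum_{n\ge0}w\circ\theta^n$. The sum is finite, $F$ vanishes for negative times, and $w=F-F\circ\theta$. Hence $w\mapsto F$ is an isomorphism of $L^2(0,T)$. The solution with boundary value $w$ and zero initial data is

$$
(Sw)(x,t)=F(t-x)-F(\theta(t+x)).\tag{2.2}
$$

For smooth $w$ vanishing near $0$ this follows from $\phi(t-1-kt)=t+1+kt$, and the general case follows by density. Let $Rw\in\mathcal H$ be the final state of $Sw$.

**Lemma 2.1.** *The operator $R$ is onto, and $Rw=0$ if and only if $F$ is constant on $(\theta T,T)$. Moreover, $R$ is an isomorphism from $H_0^1(\theta T,T)$, extended by zero, onto $\mathcal H_1$.*

**Proof.** Put $F_+(x)=F(T-x)$ and $F_-(x)=F(\theta(T+x))$ for $x\in\Omega_T$. These functions describe $F$ on two adjacent intervals that fill $(\theta T,T)\subset(0,T)$, so they are arbitrary in $L^2(\Omega_T)$. By (2.2),

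$$
Rw=\big(F_+-F_-,\,-(F_++F_-)_x\big).
$$

This gives the first two assertions. A control supported in $[\theta T,T]$ equals its profile on $(0,T)$. It belongs to $H_0^1(\theta T,T)$ exactly when $F_\pm\in H^1(\Omega_T)$ vanish at $0$ and agree at $1+kT$. The inverse in the last assertion is therefore given by $F_\pm=\frac12\big(\pm z^0-\int_0^xz^1\big)$ for $(z^0,z^1)\in\mathcal H_1$. ∎

**Remark 2.1.** Suppose the leader acts alone, that is, $w_2=0$. On $(\theta T,T)$ the profile is then an arbitrary $L^2$ function vanishing on the rays with $\nu_E=0$. So approximate and exact controllability are both equivalent to (G); compare [1]. For $T<T_1$ the profile vanishes on $(\theta T,0)$, and no choice of controls gives a dense set of states.

## 3. Nash equilibrium

The functional $J_2(w_1,\cdot)$ is continuous, strictly convex and coercive. Its unique minimizer is characterized by

$$
\iint_{\widehat Q}(u-u_2)\,Sv\,dx\,dt+\sigma\int_{E^c}w_2v\,dt=0\qquad\forall v\in L^2(E^c).\tag{3.1}
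$$

Introduce on $L^2(0,T)$ the equivalent inner product

$$
a(w,v)=\iint_{\widehat Q}Sw\,Sv\,dx\,dt+\sigma\int_0^Twv\,dt,
$$

and put $\Pi w_1=w_1+\mathfrak F(w_1)-\mathfrak F(0)$. By (3.1), $\Pi w_1$ is the $a$-orthogonal projection of $w_1$ onto the $a$-orthogonal complement of $L^2(E^c)$. In particular,

$$
\sigma\|w_1\|^2_{L^2(E)}\le a(\Pi w_1,\Pi w_1)\le a(w_1,w_1).\tag{3.2}
$$

The final state of (2.1) is the one obtained for $w_1=0$ plus $Aw_1$, where

$$
A=R\Pi:L^2(E)\longrightarrow\mathcal H .
$$

To describe $A^*$, define

$$
X=\{w\in L^2(0,T):a(w,v)=0\ \ \forall v\in\ker R\},\qquad X_E=\{w\in X:w=0\text{ a.e. in }E\}.
$$

For $f\in\mathcal H'$, let $w_f$ be given by $a(w_f,v)=\langle f,Rv\rangle$ for all $v$. Since $R$ is onto, $f\mapsto w_f$ is an isomorphism from $\mathcal H'$ onto $X$. It does not depend on $E$. Since $w_f-\Pi(\mathbf 1_Ew_f)\in L^2(E^c)$, we have

$$
\langle f,Aw_1\rangle=a(w_f,\Pi w_1)=a\big(\Pi(\mathbf 1_Ew_f),\Pi w_1\big).
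$$

Together with (3.2), this gives

$$
\sigma\|w_f\|_{L^2(E)}\le\|A^*f\|_{L^2(E)}\le C\|w_f\|_{L^2(E)}.\tag{3.3}
$$

The usual duality between the range of $A$ and the operator $A^*$ now yields the following statement.

**Theorem 3.1.** *Every leader control has a unique Nash equilibrium. The closure of the range of $A$ has codimension $\dim X_E$. In particular, (2.1) is approximately controllable if and only if $X_E=\{0\}$. It is exactly controllable if and only if, for some $C$,*

$$
\|w\|_{L^2(0,T)}\le C\|w\|_{L^2(E)}\qquad\forall w\in X.\tag{3.4}
$$

## 4. On the approximate controllability

We can now answer Problem 1.

**Theorem 4.1.** *Let $0\le k<1$, $T\ge T_1$, and let $E\subset(0,T)$ be measurable.*

*(a) If (H) fails, then $\dim X_E=\infty$ for every $\sigma>0$. In particular, (2.1) is not approximately controllable.*

*(b) If (H) holds, then $\dim X_E\le N-1$ for every $\sigma>0$. The prices for which (2.1) is not approximately controllable form a finite set, possibly empty, or a sequence tending to zero. They are bounded by a constant depending only on $k$ and $T$.*

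*(c) If (H) holds and $E\subset(0,T_2)$, then (2.1) is approximately controllable for every $\sigma>0$.*

*(d) System (2.1) is exactly controllable if and only if it is approximately controllable and (G) holds.*

**Corollary 4.1.** *For every $\sigma>0$ and $T\ge T_1$,*

$$
\inf\{|E|:\text{(2.1) is approximately controllable}\}=\frac{1-k}{1+k}\,\max\Big\{\frac4{(1-k)^2}-T,\ 0\Big\}.
$$

*If $E$ is required to be a finite union of intervals, or if exact controllability is required, the infimum is $2/(1-k)$ and it is attained.*

The proofs rest on two descriptions of $X$. For a control $w$ with profile $F$, write

$$
P(s)=\int_0^sF,\qquad V(s)=\int_0^sw=P(s)-\lambda P(\theta s).
$$

We also put

$$
\ell(s)=\frac{\phi s-\theta s}2=\frac{(\lambda^2-1)s+L^2}{2\lambda},
$$

and note that $\ell(\phi s)=\lambda\ell(s)$.

**Lemma 4.1.** *A function $w\in L^2(0,T)$ belongs to $X$ if and only if*

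$$
\sigma\big(w(\phi s)-\lambda^{-1}w(s)\big)=\ell(s)F(s)-\tfrac12\big(P(\phi s)-P(\theta s)\big)\tag{4.1}
$$

*for a.e. $s\in(0,\theta T)$, and*

$$
\int_0^L(2\sigma+L-s)\,w(s)\,ds=0.\tag{4.2}
$$

*Every function in $L^2(I)$ extends uniquely to a solution of (4.1) on any longer interval, and the extension depends continuously on it.*

**Proof.** Use the coordinates $\xi=t-x$, $\eta=\theta(t+x)$. Then $dx\,dt=\frac\lambda2\,d\xi\,d\eta$, $Sw=F(\xi)-F(\eta)$, and $\widehat Q$ becomes

$$
\{\theta\xi<\eta<\xi,\quad 0<\xi+\phi\eta<2T\}.
$$

By Lemma 2.1, the profiles of the elements of $\ker R$ are spanned by $L^2(0,\theta T)$ and $\mathbf 1_{(0,T)}$.

Let $v$ have profile $\widehat F\in L^2(0,\theta T)$. For $0<s<\theta T$, the segments $\{\xi=s,\ \theta s<\eta<s\}$ and $\{\eta=s,\ s<\xi<\phi s\}$ lie entirely in the domain. Hence

$$
a(w,v)=\int_0^{\theta T}\widehat F(s)\Big[\frac\lambda2\int_{\theta s}^{\phi s}\big(F(s)-F(r)\big)dr+\sigma\big(w(s)-\lambda w(\phi s)\big)\Big]ds.
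$$

The vanishing of the bracket is (4.1).

The profile $\mathbf 1_{(0,T)}$ corresponds to $v=\mathbf 1_I$. Then $Sv$ is the indicator of $\{\theta\xi<\eta<0<\xi\}$, and on this set $Sw=w(\xi)$. Thus $a(w,v)=\frac12\int_I(2\sigma+L-s)w\,ds$, which gives (4.2).

Finally, once $w$ is known on $(0,T_j)$, equation (4.1) is a Volterra equation of the second kind for $w$ on $(T_j,T_{j+1})$. ∎

From now on the elements of $X$ are extended to $(0,T_N)$ in this way. Put $\varepsilon=1/\sigma$ and, on $I$,

$$
y_j=w\circ\phi^{j-1},\qquad V_j=V\circ\phi^{j-1},\qquad \mathbf V=(V_1,\dots,V_N)^{\mathsf T}.
$$

By Lemma 4.1, $\|y_1\|_{L^2(I)}$ is an equivalent norm on $X$. The vector $\mathbf V$ is characterized by $V_j'=\lambda^{j-1}y_j$ and

$$
V_1(0)=0,\qquad V_{j+1}(0)=V_j(L)\quad(1\le j<N).\tag{4.3}
$$

**Lemma 4.2.** *There are positive scalars $b_j$ and row vectors $h_j$, $1\le j\le N$, which are rational in $(s,\varepsilon)$, have no poles on $\overline I\times[0,\infty)$, and are independent of $s$ at $\varepsilon=0$, with the following properties. First, $b_1=1$, $h_1=0$, and (4.1) on $(0,T_{N-1})$ is equivalent to*

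$$
y_j=b_j\,(y_1-\varepsilon h_j\mathbf V),\qquad1\le j\le N.\tag{4.4}
$$

*Second, the column vector $\beta$ with entries $\beta_j=\lambda^{j-1}b_j$ satisfies*

$$
(h_j-h_i)\beta>0\quad\text{on }\overline I\times[0,\infty)\qquad\text{for }i<j.\tag{4.5}
$$

**Proof.** Keep (4.1) for $s\in I$. For $s>L$, subtract from it $\lambda$ times the same equation at $\theta s$. With $y_0=0$, we get the equivalent system

$$
y_{j+1}=m_jy_j-y_{j-1}-\varepsilon g_j\mathbf V,\qquad1\le j<N,\tag{4.6}
$$

where

$$
\begin{aligned}
m_1&=\lambda^{-1}+\varepsilon\ell,& g_1\mathbf V&=\tfrac12(V_2+\lambda V_1),\\
m_j&=\lambda+\lambda^{-1}+\varepsilon\lambda^{j-1}\ell,& g_j\mathbf V&=\tfrac12(V_{j+1}-V_{j-1})\qquad(j\ge2).
\end{aligned}
$$

Define $b_0=0$, $b_1=1$ and $b_{j+1}=m_jb_j-b_{j-1}$. Then $b_2-\lambda^{-1}b_1=\varepsilon\ell$ and

$$
b_{j+1}-\lambda^{-1}b_j=\lambda(b_j-\lambda^{-1}b_{j-1})+\varepsilon\lambda^{j-1}\ell\,b_j\qquad(j\ge2).
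$$

By induction, $1=\beta_1\le\beta_2\le\dots\le\beta_N$, with equality throughout when $\varepsilon=0$.

The Wronskian $W_j=b_jy_{j+1}-b_{j+1}y_j$ has $W_0=0$, and (4.6) is equivalent to $W_j=W_{j-1}-\varepsilon b_jg_j\mathbf V$. Summing this relation, dividing by $b_jb_{j+1}$ and summing again, we obtain (4.4) with

$$
h_j=\sum_{i=1}^{j-1}\frac1{b_ib_{i+1}}\sum_{l=1}^ib_l\,g_l .
$$

These steps are reversible. Since $g_1\beta>0$ and $g_l\beta\ge0$ for $l\ge2$, inequality (4.5) follows. ∎

If $\mathcal B$ denotes the matrix with rows $\beta_jh_j$, then (4.4) reads

$$
\mathbf V'=\beta\,y_1-\varepsilon\mathcal B\mathbf V.\tag{4.7}
$$

**Proof of Theorem 4.1.** *(a)* Since $K$ is closed, there is an interval $J=(s_0,s_1)\subset I\setminus K$ such that $Z=J\cap\{\nu_E=0\}$ has positive measure. On $J$ the sets $E_j$ are disjoint up to null sets. Given $\zeta\in L^2(Z)$, solve (4.7) on $J$ with

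$$
y_1=\zeta+\varepsilon\sum_j\mathbf 1_{E_j}h_j\mathbf V,\qquad \mathbf V(s_0)=0,\tag{4.8}
$$

and define $y_j$ by (4.4). Then $y_j=0$ on $E_j\cap J$. Impose on $\zeta$ the $N+1$ linear conditions

$$
\mathbf V(s_1)=0,\qquad\int_J(2\sigma+L-s)\,y_1\,ds=0,\tag{4.9}
$$

and extend $\mathbf V$ and the $y_j$ by zero outside $J$. Then (4.2), (4.3) and (4.4) hold, so the $y_j$ define an element of $X_E$. Since $y_1=\zeta$ on $Z$, we obtain an infinite-dimensional subspace of $X_E$.

*(b)* Let $w\in X_E$. By (4.4),

$$
y_1=\varepsilon h_j\mathbf V\quad\text{a.e. in }E_j.\tag{4.10}
$$

For $i<j$, let $K_{ij}$ be the essential closure of $E_i\cap E_j$, so that $K=\bigcup K_{ij}$. Put $d=h_j-h_i$. By (4.10), the function $d\mathbf V\in H^1(I)$ vanishes a.e. in $E_i\cap E_j$. By continuity it vanishes on all of $K_{ij}$. The derivative of an $H^1$ function is zero almost everywhere on its zero set. Hence (4.7) and (4.5) give

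$$
y_1=\frac{\varepsilon\,d\mathcal B-\partial_sd}{d\beta}\,\mathbf V\quad\text{a.e. in }K_{ij}.\tag{4.11}
$$

By (H), we can partition $I$, up to a null set and independently of $\varepsilon$, into finitely many measurable pieces, each contained in some $E_j$ or some $K_{ij}$. Substituting (4.10) or (4.11) into (4.7), we find

$$
\mathbf V'=\mathcal A(s,\varepsilon)\mathbf V.
$$

On each piece, $\mathcal A$ is one of finitely many rational matrices that depend only on $k$ and $N$. These matrices have no poles on $\overline I\times[0,\infty)$ and vanish at $\varepsilon=0$.

It follows that $\mathbf V(0)$ determines $w$. As $V_1(0)=0$, we have $\dim X_E\le N-1$.

Let $\Phi(\varepsilon)$ be the transition matrix of this equation from $0$ to $L$. Condition (4.3) has the form $\mathbf V(0)=\mathcal J\mathbf V(L)$, where $\mathcal J$ is a nilpotent shift. Thus $X_E\ne\{0\}$ implies

$$
\Delta(\varepsilon):=\det\big(\mathrm{Id}-\mathcal J\Phi(\varepsilon)\big)=0.
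$$

Near each $\varepsilon_0\ge0$, the matrix $\mathcal A$ is holomorphic in $\varepsilon$ and bounded uniformly in $s$. By Picard iteration, $\Delta$ is analytic on $[0,\infty)$. Moreover, $|\mathcal A|\le C\varepsilon$ for $0\le\varepsilon\le1$, so $|\Delta(\varepsilon)-1|\le C\varepsilon$ there, with constants depending only on $k$ and $N$. The zeros of $\Delta$ therefore have no finite accumulation point, and they are bounded below by a positive constant independent of $E$. This proves (b).

*(c)* Let $w\in X_E$ and $G=P\circ\phi=V_2+\lambda V_1$. On $I$ we have

$$
y_2=m_1y_1-\frac\varepsilon2\,G,\qquad G'=\lambda(y_1+y_2).\tag{4.12}
$$

On $E_1$ we have $y_1=0$, and on $E_2$ we have $y_1=\varepsilon G/(2m_1)$. On $E_1\cap E_2$ we have $G=0$, so that $G=G'=0$ a.e. in $K$. By (4.12), $(1+m_1)y_1=0$ a.e. in $K$.

Condition (H) now gives $y_1=\kappa G$ a.e. in $I$, with $\kappa$ measurable, bounded and nonnegative. Then $G$ solves a scalar homogeneous linear differential equation with a bounded coefficient, so it does not change sign. Neither does $y_1$. The weight in (4.2) is positive, and therefore $y_1=0$ and $w=0$.

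*(d)* The map $w\mapsto\mathbf V$ is compact from $X$ to $L^2(I)^N$. Under (G), formula (4.4) gives

$$
\|y_1\|_{L^2(I)}\le C\big(\|w\|_{L^2(E)}+\|\mathbf V\|_{L^2(I)}\big).
$$

We apply the compactness–uniqueness argument (cf. [4]). If (3.4) fails, take unit vectors in $X$ tending to zero in $L^2(E)$. Along a subsequence the corresponding $\mathbf V$ converge. The last inequality, applied to differences, shows that this subsequence converges to a unit vector of $X_E$. So (G) and $X_E=\{0\}$ imply (3.4).

If (G) fails, take an orthonormal sequence of functions $y_1$ supported in $\{\nu_E=0\}$ and satisfying (4.2). The corresponding elements of $X$ tend weakly to zero. By (4.4), $\|w\|_{L^2(E)}\le C\|\mathbf V\|_{L^2(I)}\to0$ along this sequence, so (3.4) fails. ∎

**Proof of Corollary 4.1.** Put $s_*=\min\{\theta T,L\}$. The asserted infimum equals $L-s_*$. A ray $s\in(s_*,L)$ returns after time $T$, so $\nu_E(s)=\mathbf 1_E(s)$ and $s\notin K$. By Theorem 4.1(a), approximate controllability forces $E$ to contain almost all of $(s_*,L)$.

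Conversely, let $B$ be an open dense subset of $(0,s_*)$, and take

$$
E=B\cup\phi(B)\cup(s_*,L).
$$

Then $K\supset(0,s_*)$, so (H) holds and Theorem 4.1(c) applies. The measure $|E|=L|B|+L-s_*$ can be made arbitrarily close to $L-s_*$.

For a finite union of intervals, $K$ differs from $\{\nu_E\ge2\}$ by a finite set, so (H) is equivalent to (G). Exact controllability also requires (G). Under (G) we have $|E|=\sum_j\lambda^{j-1}|E_j|\ge L$. The set $E=I$ gives exact controllability by (c) and (d). ∎

**Remark 4.1.** Suppose the follower acts, and pays, on all of $(0,T)$, and the boundary value is $\mathbf 1_Ew_1+w_2$. The linear part $w$ of the total control then satisfies $a(w,v)=\sigma\int_Ew_1v$ for all $v$. As $w_1$ varies, $w$ again fills the $a$-orthogonal complement of $L^2(E^c)$. Hence Theorem 4.1, Corollary 4.1 and Theorem 5.1 below also hold for this additive game. The case $E=(0,T)$ is the one treated in [8].

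## 5. On the exceptional prices

The exceptions in Theorem 4.1(b) cannot be removed, and $T_2$ cannot be replaced by $T_3$ in part (c).

**Theorem 5.1.** *Let $0\le k<1$ and $T\ge T_3$. There is $\sigma_1=\sigma_1(k)>0$ with the following property. For each $\sigma\in(0,\sigma_1)$ there is a finite union of intervals $E\subset(0,T_3)$ such that $\nu_E=1$ a.e. and (2.1) is not approximately controllable.*

By Remark 2.1, the leader alone controls the string exactly from this same set.

**Proof.** For $s\in I$, put $G_1(s)=P(\phi s)$ and $G_2(s)=P(\phi^2s)-P(s)$. With $y=(y_1,y_2,y_3)$ and $\mathbf G=(G_1,G_2)$, equation (4.1) on $(0,T_2)$ becomes

$$
\begin{aligned}
\sigma(y_2-\lambda^{-1}y_1)&=\ell y_1-\tfrac12G_1,\\
\sigma(y_3-\lambda^{-1}y_2)&=\lambda\ell(y_1+y_2)-\tfrac12G_2,
\end{aligned}\tag{5.1}
$$

and we have

$$
G_1'=\lambda(y_1+y_2),\qquad G_2'=\lambda^2(y_1+y_2+y_3)-y_1.\tag{5.2}
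$$

Conversely, a solution of (5.1)–(5.2) defines an element of $X$ provided that

$$
\Lambda:=\Big(G_1(0)-\int_Iy_1,\ \ G_2(0)-G_1(L),\ \ \int_I(2\sigma+L-s)y_1\Big)=0 .
$$

Indeed, the first two conditions identify $G_1,G_2$ with the integrals above, and the third is (4.2).

Call a continuous solution *mixed* if, for every $s\in\overline I$, the vector $y(s)$ has a strictly positive entry and a strictly negative entry.

*Step 1: a mixed solution with $\Lambda=0$ for $\sigma=0$.* Use the variable $r=\int_0^s dt/(2\ell(t))$. It ranges over $[0,r_3]$ with $r_3\le\lambda/L<1$. Denote $d/dr$ by a dot. Every $Y\in C^2[0,r_3]$ gives a solution of (5.1)–(5.2) with $\sigma=0$, namely

$$
\mathbf G=(Y,\dot Y),\qquad 2\ell\,y=\big(Y,\ \lambda^{-1}\dot Y-Y,\ \lambda^{-2}(\ddot Y+Y)-\lambda^{-1}\dot Y\big).\tag{5.3}
$$

With the strictly decreasing function $\rho(r)=L-s(r)$, we get

$$
\Lambda=\Big(Y(0)-\int Y\,dr,\ \ \dot Y(0)-Y(r_3),\ \ \int\rho Y\,dr\Big).
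$$

These three functionals of $Y$ are linearly independent.

Choose $0<r_1<r_2<r_3$. Let $e_1,e_2,e_3$ be the continuous piecewise affine functions with nodes $0,r_1,r_2,r_3$ such that $e_i(0)=0$ and $e_i(r_j)=\delta_{ij}$. Put $\mu_i=\int\rho e_i/\int e_i$. The difference $e_i/\int e_i-e_{i+1}/\int e_{i+1}$ has mean zero and changes sign once, from positive to negative. Hence $\mu_1>\mu_2>\mu_3$. Define

$$
Y=c_1e_1-c_2e_2+c_3e_3,\qquad c_1=\frac{\mu_2-\mu_3}{\int e_1},\quad c_2=\frac{\mu_1-\mu_3}{\int e_2},\quad c_3=\frac{\mu_1-\mu_2}{\int e_3}.\tag{5.4}
$$

The $c_i$ are positive, $\Lambda_1=\Lambda_3=0$, and $\Lambda_2=c_1/r_1-c_3$.

As $r_1\to0$ with $r_2$ fixed, $c_1$ has a positive limit and $c_3$ stays bounded, so $\Lambda_2\to+\infty$. As $r_2\to r_3$ with $r_1$ fixed, $c_1$ stays bounded, $\mu_1-\mu_2$ has a positive limit and $\int e_3\to0$, so $\Lambda_2\to-\infty$. Fix a compact segment of admissible pairs $(r_1,r_2)$ at whose ends $\Lambda_2$ has opposite signs.

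Now extend the $e_i$ affinely beyond $[0,r_3]$, and convolve them with an even mollifier that is positive exactly on $(-\gamma,\gamma)$. Recompute the $\mu_i$ and (5.4) with the smoothed functions. For small $\gamma$, uniformly on the segment, the $c_i$ remain bounded and bounded away from zero, and the signs of $\Lambda_2$ at the ends persist. The intermediate value theorem gives a smooth $Y$ with $\Lambda=0$ and the following properties:

- If $|r-r_1|<\gamma$ or $|r-r_2|<\gamma$, then $Y\ddot Y<0$.
- On each of the three remaining intervals, $Y$ agrees with a nonconstant affine function having a zero in $[0,r_3]$. There $\ddot Y=0$ and $|Y|<|\dot Y|$, because $r_3<1$.

If all entries of $y$ were nonnegative at some point, (5.3) would give

$$
Y\ge0,\qquad \dot Y\ge\lambda Y\ge Y,\qquad\ddot Y\ge\lambda\dot Y-Y\ge\dot Y-Y\ge0.
$$

This contradicts each of the two alternatives. The same argument applies to $-Y$, so the solution is mixed.

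*Step 2: small positive prices.* Equations (5.1), together with a prescribed value of $y_1+y_2+y_3$, form a linear system for $y$. It is triangular and invertible at $\sigma=0$. For small $\sigma\ge0$, continuous solutions are therefore parametrized linearly by

$$
\mathbf d=\big(\mathbf G(0),\,y_1+y_2+y_3\big)\in\mathbb R^2\times C(\overline I),
$$

and they depend continuously on $\sigma$ in the uniform norm.

Let $\mathbf d_0$ be the parameter found in Step 1. Choose $\mathbf d_1,\mathbf d_2,\mathbf d_3$ whose values of $\Lambda$ at $\sigma=0$ form the canonical basis of $\mathbb R^3$. Let $(y^\omega,\mathbf G^\omega)$ be the solution with parameter $\mathbf d_0+\sum\omega_i\mathbf d_i$, and let $\Lambda(\omega)$ be its value of $\Lambda$. Being mixed is an open condition. So there are $\varrho>0$ and $\sigma_1>0$ such that, for $\sigma<\sigma_1$ and $|\omega|\le\varrho$, the solution is mixed and

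$$
|\Lambda(\omega)-\omega|\le\varrho/2 .\tag{5.5}
$$

*Step 3: construction of $E$.* Fix $\sigma\in(0,\sigma_1)$. We use the chattering method of relaxed control theory (cf. [14]). For given $s$ and $\mathbf G$, the solutions $y$ of (5.1) form a line directed by the positive vector $b=(b_1,b_2,b_3)$. The point of this line with vanishing $j$-th entry is $Q_j(s)\mathbf G$, where $Q_j$ is a continuous matrix. Thus $Q_j\mathbf G^\omega=y^\omega-q_jb$ with $q_j=y_j^\omega/b_j$.

Let $q_j^\pm\ge0$ be the positive and negative parts of $q_j$. Let $\pi_j(s,\omega)$ be the weights with sum $1$ that are proportional to

$$
q_j^+\sum_i(q_i^-)^2+q_j^-\sum_i(q_i^+)^2 .
$$

They are well defined and continuous because the solution is mixed. Since $\sum_j\pi_jq_j=0$, we have

$$
y^\omega=\sum_j\pi_jQ_j\mathbf G^\omega .
$$

Divide $I$ into $n$ equal cells. Divide each cell into three consecutive intervals, with lengths proportional to the values of $\pi_1,\pi_2,\pi_3$ at its left endpoint. Let $E_j^{n,\omega}$ be the union of the $j$-th intervals. Solve (5.2) with

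$$
y=\sum_j\mathbf 1_{E_j^{n,\omega}}Q_j\mathbf G,\qquad\mathbf G(0)=\mathbf G^\omega(0).
$$

This solution satisfies (5.1), and $y_j=0$ on $E_j^{n,\omega}$. Its value $\Lambda^n(\omega)$ of $\Lambda$ is continuous in $\omega$.

For every continuous function $\psi(s,\omega)$, uniform continuity gives

$$
\int_0^s\big(\mathbf 1_{E_j^{n,\omega}}-\pi_j\big)\psi\longrightarrow0\qquad(n\to\infty),
$$

uniformly in $s$ and $\omega$. Apply this to the entries of $Q_j\mathbf G^\omega$. Gronwall's inequality then shows that $\mathbf G\to\mathbf G^\omega$ uniformly, and the same limit relation gives $\Lambda^n\to\Lambda$ uniformly in $\omega$.

By (5.5), for large $n$ the map $\omega\mapsto\omega-\Lambda^n(\omega)$ sends the ball $|\omega|\le\varrho$ into itself. Brouwer's theorem gives $\omega$ with $\Lambda^n(\omega)=0$. The resulting $w\in X$ vanishes on

$$
E=\bigcup_{j=1}^3\phi^{j-1}\big(E_j^{n,\omega}\big),
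$$

and $\nu_E=1$ a.e. Finally $\mathbf G^\omega(0)\ne0$, since otherwise $y^\omega(0)$ would be a multiple of $b$ and the solution would not be mixed. Hence $w\ne0$, and Theorem 3.1 concludes the proof. ∎

## 6. The cost for the leader

By Corollary 4.1, a controlling set of small measure cannot be a finite union of intervals. We now measure what finitely many intervals achieve. For $n\ge1$ and $0<\delta<1$, put

$$
B_{n,\delta}=\bigcup_{i=0}^{n-1}\Big(\frac{iL}n,\frac{(i+\delta)L}n\Big),\qquad E_{n,\delta}=B_{n,\delta}\cup\phi(B_{n,\delta}).
$$

The set $E_{n,\delta}$ consists of $2n$ intervals and has measure $\delta T_2$. It meets only a fraction $\delta$ of the rays. Recall that $Aw_1$ is the change of the final state caused by the leader, including the effect of the follower's reaction.

**Theorem 6.1.** *Let $0\le k<1$, $T\ge T_2$ and $\sigma>0$. There are $c,C>0$, depending only on $k,T,\sigma$, such that the following holds.*

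*(a) If $E=E_{n,\delta}$, then for every $z\in\mathcal H_1$ there is $w_1\in L^2(E)$ with*

$$
\|Aw_1-z\|_{\mathcal H}\le\frac Cn\|z\|_{\mathcal H_1},\qquad\|w_1\|_{L^2(E)}\le\frac C{\sqrt\delta}\|z\|_{\mathcal H_1}.
$$

*(b) If $E$ is any union of at most $2n$ intervals with $|E|\le L/2$, there is $z$ with $\|z\|_{\mathcal H_1}=1$ such that $\|Aw_1-z\|_{\mathcal H}\ge c/n$ for all $w_1\in L^2(E)$.*

**Proof.** *(a)* Let $f\in\mathcal H'$, $w=w_f$ and $G=P\circ\phi$. We first show that

$$
\|P\|_{L^2(0,T)}\le C\|G\|_{L^2(I)}.\tag{6.1}
$$

For $0\le s\le T_{N-1}$ we have

$$
\sigma\big(V(\phi s)-V(s)\big)=\lambda\ell(s)P(s)-\frac12\int_s^{\phi s}P-\frac{\lambda^2}2\int_{\theta s}^sP .\tag{6.2}
$$

Indeed, the derivatives of the two sides agree by (4.1), and their values at $0$ agree by (4.2). For $s\in I$ this identity reads

$$
\big(\sigma L+\lambda\ell(s)\big)P(s)-\frac12\int_s^LP-\frac{\lambda^2}2\int_0^sP=\sigma G(s)+\frac\lambda2\int_0^sG .
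$$

On $L^2(I)$, the operator on the left is a compact perturbation of an invertible multiplication. An element of its kernel is continuous on $\overline I$. Evaluating at a maximum of its modulus and using

$$
\lambda\ell(s)-\frac{L-s}2-\frac{\lambda^2s}2=\frac{L^2-L}2>0,
$$

we see that it vanishes. By the Fredholm alternative, $\|P\|_{L^2(I)}\le C\|G\|_{L^2(I)}$. Since $V=P-\lambda P\circ\theta$, identity (6.2) is a Volterra equation of the second kind for $P$ on each subsequent interval $(T_j,T_{j+1})$. This proves (6.1).

By Lemma 2.1, $z=Rv$ with $v\in H_0^1(\theta T,T)$ and $\|v\|_{H^1}\le C\|z\|_{\mathcal H_1}$. We have $Sw=-U_x$, where $U=P(t-x)+\lambda P(\theta(t+x))$. Integration by parts gives

$$
\langle f,z\rangle=a(w,v)=\iint_{\widehat Q}U\,(Sv)_x\,dx\,dt+\int_0^TU(0,t)v(t)\,dt-\sigma\int_0^TVv'\,dt .
$$

By (6.1), it follows that

$$
|\langle f,z\rangle|\le C\|z\|_{\mathcal H_1}\|G\|_{L^2(I)}.\tag{6.3}
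$$

For $s,r$ in the same cell $I_i=(iL/n,(i+1)L/n)$, we have $G(s)^2\le2G(r)^2+\frac{2L}n\|G'\|^2_{L^2(I_i)}$. Average over $r\in B_{n,\delta}\cap I_i$, integrate in $s$ and sum over $i$. This gives

$$
\|G\|^2_{L^2(I)}\le\frac2\delta\|G\|^2_{L^2(B_{n,\delta})}+\frac{2L^2}{n^2}\|G'\|^2_{L^2(I)} .
$$

Identities (4.12) hold for every element of $X$. They give $\|G\|_{L^2(B_{n,\delta})}\le C\|w\|_{L^2(E)}$ and $\|G'\|_{L^2(I)}\le C\|f\|$. With (3.3) and (6.3), we arrive at

$$
|\langle f,z\rangle|\le C\|z\|_{\mathcal H_1}\Big(\delta^{-1/2}\|A^*f\|+n^{-1}\|f\|\Big)\qquad\forall f\in\mathcal H'.
$$

The right-hand side is the support function of the weakly compact convex set

$$
\big\{Aw_1+e:\ \|w_1\|\le C\delta^{-1/2}\|z\|_{\mathcal H_1},\ \ \|e\|_{\mathcal H}\le Cn^{-1}\|z\|_{\mathcal H_1}\big\}.
$$

By the Hahn–Banach theorem, $z$ belongs to this set.

*(b)* The set $\{\nu_E=0\}$ has measure at least $L/2$ and consists of at most $2nN+1$ intervals. The index $M$ for which $\phi^{M-1}(s)\in(\theta T,T]$ changes at most once as $s$ runs through $I$. Hence, for any $0<c_0\le L/(8N)$, there are an open interval $J\subset\{\nu_E=0\}$ of length $\tau=c_0/n$ and an index $M\le N$ with $\phi^{M-1}(J)\subset(\theta T,T)$. The constants below do not depend on $c_0$.

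Use the construction (4.8) on $J$, with $\zeta$ in the span of the first $N+2$ Dirichlet eigenfunctions of $J$. We can satisfy the $N+1$ conditions (4.9) with $\|\zeta\|_{L^2}=1$, and then $\|\zeta'\|_{L^2}\le C/\tau$. We obtain $w\in X_E$ with $y_1=\zeta$. Gronwall's inequality gives $|\mathbf V|\le C\sqrt\tau$ on $J$, so

$$
\|y_j-b_j\zeta\|_{L^2(J)}\le C\tau .\tag{6.4}
$$

Let $v=\zeta\circ\theta^{M-1}$ on $\phi^{M-1}(J)$ and $v=0$ elsewhere. This control belongs to $H_0^1(\theta T,T)$ and equals its profile. In the coordinates of Lemma 4.1,

$$
a(w,v)=\sigma\int_0^T wv+\frac\lambda2\iint\big(F(\xi)v(\xi)+F(\eta)v(\eta)\big)-\frac\lambda2\iint\big(F(\xi)v(\eta)+F(\eta)v(\xi)\big).
$$

We estimate the three terms.

- The first is at least $\sigma-C\tau$, by (6.4) and $\beta_M\ge1$.
- The second is the integral of $Fv$ against a bounded nonnegative weight. Since $F\circ\phi^{M-1}=y_1+\dots+y_M$ and the $b_j$ are positive, it is at least $-C\tau$.
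- The third is at most $C\|F\|_{L^1}\|v\|_{L^1}\le C\tau$ in modulus, because $F$ and $v$ are bounded in $L^2$ and supported in sets of measure at most $C\tau$.

Choose $c_0$ so small that $a(w,v)\ge\sigma/2$. The functional $f$ with $w_f=w$ satisfies $\|f\|\le C$ and vanishes on the range of $A$, while $\langle f,Rv\rangle\ge\sigma/2$. Thus the distance from $Rv$ to the range of $A$ is bounded below by a positive constant. Since $\|Rv\|_{\mathcal H_1}\le C/\tau$, the state $z=Rv/\|Rv\|_{\mathcal H_1}$ has the required property. ∎

**Remark 6.1.** The constant speed of the endpoint is used in deriving the recurrence (4.6), on which the positivity (4.5) depends. We have not treated non-uniform motions, or followers who observe only part of the string. We also do not know whether a single set $E$ satisfying (H) can have infinitely many exceptional prices.
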